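# The Sharp Likelihood Gain over Infeasible Trees in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a sharp quantitative form of a theorem of Castro, Coates and Nowak. Their theorem says that if the monotonicity constraints lower the likelihood of a clustering tree, then some other tree is strictly more likely. We determine by how much. Suppose there are $n$ objects and the curvature of the log-likelihood lies between two positive constants with ratio $\kappa$. The measurement errors may be dependent. Then the best tree gains at least a fraction $c\ln n/(\kappa n^2)$ of the log-likelihood lost to the constraints, where $c>0$ is an absolute constant. This order is optimal in both $n$ and $\kappa$, even for independent Gaussian errors.

## I. Introduction

In likelihood based hierarchical clustering one observes noisy similarities between $n$ objects and seeks the tree that explains them best. Each internal node carries a similarity value, and these values must increase away from the root. A given tree can be fitted with or without this monotonicity constraint. We call the tree *infeasible* if the constraint lowers its likelihood.

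The main theorem of Castro, Coates and Nowak [1, Theorem 1] concerns independent measurements with strictly concave log-likelihoods. It states that every infeasible tree is strictly less likely than some other tree. Its proof makes a sufficiently small perturbation and gives no lower bound on the improvement. It thus leaves open whether a tree can be almost optimal and yet badly infeasible.

We answer this question when the curvature of the log-likelihood is bounded above and below, with ratio $\kappa$. The smallest possible ratio between the available improvement and the cost of the constraint is

$$\Theta\!\left(\frac{\ln n}{\kappa n^2}\right).$$

No assumption is made on the shape of the tree or the lengths of its links, and the errors need not be independent.

The closest later work concerns ordinary least squares. Fahey, Hoşten, Krieger and Timpe [2, Theorem 3.4] showed that the best fit is an orthogonal projection onto a maximal cone of tree space, which is again a qualitative statement. Davidson and Sullivant [3] computed the angles between the three cones that meet at a single three-way branching. Their results are quantitative, but local to such a branching. Finding the least squares tree is NP-hard [4], and approximation algorithms for this and related criteria appear in [5], [6]. Those results compare the total error of a computed tree with the optimum, and do not address the cost of the constraint. We know of no earlier bound on the ratio above that holds for all trees.

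Two standard ideas enter the proof. One is the use of random signs and moments to find a large positive value of a quadratic form, as in [7], [8]. Combined with rounding, it gives the order $1/n^2$. The other is to follow a size-biased line of descent in a random splitting process [9], [10]. We use it to move a small group of objects through about $\ln n$ nested clusters, each of which contributes equally to the gain.

Sections II and III describe the trees and the likelihood. Section IV states the results, and Section V comments on their limits. All proofs are collected in Section VI.

## II. Problem Statement

Let $S$ be a set of $n\ge3$ objects. A similarity matrix is a vector in $\mathbb R^N$, $N=n(n-1)/2$, indexed by unordered pairs. We use the Euclidean inner product and norm. For $A\subseteq S$, let $\mathbf 1_A$ be the indicator of the pairs inside $A$, so that $\|\mathbf 1_A\|\le|A|$. For $g\in\mathbb R^N$ and disjoint $A,B$, write

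$$g(A)=\langle g,\mathbf 1_A\rangle,\qquad g(A,B)=\sum_{i\in A,\,j\in B}g_{ij}.$$

We identify a rooted tree $T$ with its family of *clusters*. This family contains $S$ and all singletons, and any two members are nested or disjoint. The *children* of a cluster are its maximal proper subclusters. The matrices compatible with $T$ form the space

$$\Gamma(T)=\Big\{\sum_{A\in T,\ |A|\ge2}\theta_A\mathbf 1_A:\ \theta_A\in\mathbb R\Big\}.$$

These are the matrices whose $ij$ entry depends only on the smallest cluster containing $i$ and $j$. Let $P_T$ be the orthogonal projection onto $\Gamma(T)$. The monotonic subset $\mathcal G(T)$ is defined by $\theta_A>0$ for all $A\ne S$.

Put $\mathcal U=\bigcup_T\overline{\mathcal G(T)}$. We use the standard description of this closed cone [11]. A matrix $\gamma$ lies in $\mathcal U$ exactly when, for every real $t$, the relation "$i=j$ or $\gamma_{ij}>t$" is an equivalence relation. We call such matrices *monotonic*, and call the equivalence classes *$t$-blocks*. The blocks, over all $t$, form the unique tree $T(\gamma)$ with $\gamma\in\mathcal G(T(\gamma))$.

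## III. Likelihood Formulation

Fix the measurements $\mathbf x$ and let $\ell(\gamma)=\log p(\mathbf x|\gamma)$. Define

$$L(T)=\sup_{\overline{\mathcal G(T)}}\ell,\qquad \widehat L(T)=\sup_{\Gamma(T)}\ell,\qquad L^*=\max_TL(T).$$

Then $\widehat L(T)-L(T)$ is the cost of the constraint, and $L^*-L(T)$ is the improvement available from changing the tree. In this notation the conclusion of [1, Theorem 1] is

$$\widehat L(T)>L(T)\quad\Longrightarrow\quad L^*>L(T).\tag{1}$$

For the quantitative results we assume that $\ell$ is differentiable and that, for some $0<\mu\le\Lambda$ and all $\gamma,\delta\in\mathbb R^N$,

$$\frac\mu2\|\delta\|^2\le\ell(\gamma)+\langle\nabla\ell(\gamma),\delta\rangle-\ell(\gamma+\delta)\le\frac\Lambda2\|\delta\|^2.\tag{2}$$

Set $\kappa=\Lambda/\mu$. Under (2) all the suprema above are attained. The condition holds for additive Gaussian errors with any fixed nonsingular covariance, and ordinary least squares has $\kappa=1$.

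## IV. Characterization of the Likelihood Gain

**Theorem 1:** There is an absolute constant $c>0$ such that, for every $n\ge3$, every $\ell$ satisfying (2), and every tree $T$,

$$L^*-L(T)\ \ge\ \frac{\max\{1/200,\ c\ln n\}}{\kappa n^2}\,\big(\widehat L(T)-L(T)\big).\tag{3}$$

The next result shows that only the constant can be improved.

**Theorem 2:** For every $n\ge4$ and $\kappa\ge1$ there are a model with independent Gaussian errors satisfying (2) with $\Lambda/\mu=\kappa$, a measurement $\mathbf x$, and an infeasible tree $T$ such that

$$L^*-L(T)\ \le\ \frac{32n^2(1+\ln n)}{\kappa(n-2)^2(n-3)^2}\,\big(\widehat L(T)-L(T)\big).$$

*Remark 1:* Under (2), every tree within $\varepsilon$ of the maximum log-likelihood loses at most $\kappa n^2\varepsilon/(c\ln n)$ to the constraint. The case $\varepsilon=0$ is (1).

*Remark 2:* Letting $\kappa\to\infty$ in Theorem 2 shows that strict concavity alone guarantees no fixed fraction. The qualitative statement needs neither (2) nor independence, as the following adaptation of the argument in [1] shows.

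**Proposition 1:** If $\ell$ is differentiable and concave and $L(T)$ is attained, then (1) holds.

*Remark 3:* Differentiability is used implicitly in [1, Lemma 2] and cannot be omitted. For $n=3$ take $\ell(\gamma)=-(\gamma_{12}+1)^2-\phi(\gamma_{13})-\phi(\gamma_{23})$ with $\phi(t)=2|t|+t^2$. On $\mathcal U$ we have $\gamma_{12}\ge\min(\gamma_{13},\gamma_{23})$, so $\ell\le-1=\ell(0)$. Every tree therefore has $L(T)=-1$, although the tree with cluster $\{1,2\}$ has $\widehat L(T)=0$.

Theorem 1 follows from an inequality about the geometry of $\mathcal U$.

**Proposition 2:** Let $\gamma\in\mathcal U$, and let $g\in\mathbb R^N$ satisfy $g(A)=0$ for all $A\in T(\gamma)$. Suppose $E>0$ and

$$\langle g,y-\gamma\rangle-\tfrac12\|y-\gamma\|^2\le E\qquad\text{for all }y\in\mathcal U.$$

Then every tree $T\supseteq T(\gamma)$ satisfies $\|P_Tg\|^2\le\min\{400,\ C/\ln n\}\,n^2E$, where $C$ is an absolute constant.

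The logarithm comes from the following way of inserting a new object into a tree. Its mean similarity to every old object is proportional to $K$. The mean squared disturbance of the old objects grows only like $K$, rather than $K^2$.

**Lemma 1:** Let $\eta\ge0$ be a monotonic matrix on a nonempty finite set $W$. Let $\theta>0$, and let $K,m$ be positive integers. There are a random monotonic matrix $\eta'\ge0$ on $W\cup\{*\}$ and a random number $H\ge\max_j\eta'_{*j}$ with the following properties.

1. $\mathbb E\eta'_{*j}=K\theta$ for every $j\in W$.
2. For distinct $i,j\in W$, the mean $\mathbb E(\eta'_{ij}-\eta_{ij})$ depends only on the smallest cluster of $T(\eta)$ containing $i,j$. It lies in $[0,2\theta/m]$ if $\eta_{ij}=0$.
3. $\mathbb E\sum_{\{i,j\}\subseteq W}(\eta'_{ij}-\eta_{ij})^2\le2K\theta^2|W|^2$.
4. $\mathbb EH\le\theta m2^K$, and both $\mathbb EH^2$ and $\mathbb E\sum_j(\eta'_{*j})^2$ are at most $K\theta^2|W|m2^K$.

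## V. Final Remarks

Theorems 1 and 2 determine the worst-case gain under (2) up to an absolute constant. We have not determined that constant, and the value of $c$ given by the proof is very small. The explicit term $1/200$ in (3) is the useful one for moderate $n$. The proof of the logarithmic factor passes through exact maximizers over families of trees, so it does not give an efficient algorithm for attaining that gain.

## VI. Proofs of the Results

A nonempty set $A\subseteq S$ is a *module* of a matrix $\gamma$ if $\gamma_{ik}=\gamma_{jk}$ for all $i,j\in A$ and $k\notin A$. This is a linear condition on $\gamma$.

**Lemma 2:** Let $\gamma\in\mathcal U$.

(a) Every nonempty union of children of one cluster of $T(\gamma)$ is a module. Conversely, a module with at least two elements is a union of children of the smallest cluster containing it.

(b) If modules $A_1,\dots,A_r$ are pairwise nested or disjoint, then $\gamma+\sum_ks_k\mathbf 1_{A_k}\in\mathcal U$ for all $s_k\ge0$.

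*Proof:* The first assertion is immediate. For the converse, let $B$ be a child of the smallest cluster containing $A$, and suppose $B$ meets $A$ without lying in $A$. Choose $i\in A\cap B$, $j\in A\setminus B$ and $k\in B\setminus A$. Then $\gamma_{ik}>\gamma_{jk}$, a contradiction. By (a), adjoining the $A_k$ to $T(\gamma)$ gives a tree, which proves (b). ∎

Given a tree $T_0$, call its clusters other than $S$ *nodes*. For sibling nodes $a,b$ write $g_{ab}=g(a,b)$, and let $\sum_{ab}$ run over unordered sibling pairs. The rectangles $a\times b$ partition the pairs of objects. If $T\supseteq T_0$, every member of $\Gamma(T)$ is constant on each rectangle. Hence

$$\sum_{ab}|a||b|=N,\qquad\sum_{ab}g_{ab}=g(S),\qquad\|P_Tg\|^2\le Q:=\sum_{ab}\frac{g_{ab}^2}{|a||b|}.\tag{4}$$

### A. Proof of Proposition 1

Let $\gamma$ attain $L(T)$. Put $g=\nabla\ell(\gamma)$ and $T_0=T(\gamma)\subseteq T$. For $A\in T_0$ we can perturb $\gamma$ in both directions along $\mathbf 1_A$, so $g(A)=0$. If $\widehat L(T)>L(T)$, concavity gives $P_Tg\ne0$. By (4), the numbers $g_{ab}$ sum to zero and are not all zero. Thus $g(a\cup b)=g_{ab}>0$ for some siblings $a,b$. For small $s>0$, the matrix $\gamma+s\mathbf 1_{a\cup b}\in\mathcal U$ has larger likelihood. ∎

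### B. Proof of Lemma 1

Put $\lambda=\theta|W|$. We construct successively finer partitions of $W$, called generations $0,\dots,K-1$. Each of their cells has a starting level and an ending level.

Color the $0$-blocks of $\eta$ independently and uniformly with $m$ colors. The nonempty color classes are the cells of generation $0$, and they start at level $0$. A cell $B$ starting at $t$ ends at $t'=t+\lambda/|B|$. It is a union of $t$-blocks, and hence of $t'$-blocks. Color these $t'$-blocks independently and uniformly with two colors. The nonempty color classes are cells of the next generation, starting at $t'$.

Choose $J\in W$ uniformly, independently of the colors. Let $B_k$ be the cell of generation $k$ containing $J$, and let it start at $t_k$ and end at $t_{k+1}$. Define

$$H=t_K,\qquad \eta'_{*j}=z_j=\sum_{k:\,j\in B_k}\frac{\lambda}{|B_k|},\qquad \eta'_{ij}=\max\{\eta_{ij},\min(z_i,z_j)\}.$$

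For $t_k\le t<t_{k+1}$, the relation $\eta'>t$ merges $*$ and the $t$-blocks inside $B_k$ into one class, and leaves the other $t$-blocks unchanged. For $t\ge H$ it merges nothing. Thus $\eta'$ is monotonic.

Given the colors, a cell $B$ contains $J$ with probability $|B|/|W|$. The product of this probability and the length $\lambda/|B|$ is always $\theta$. Summing over the $K$ cells containing $j$ proves property 1.

For property 2, fix $i,j$ and put $u=\eta_{ij}$. The difference $\eta'_{ij}-u$ is the total length, above level $u$, of the cells containing $i$, $j$ and $J$. If $u=0$, then $i,j$ share a cell of generation $k$ with probability $2^{-k}/m$. The mean is then $(\theta/m)\sum_{k<K}2^{-k}$.

Suppose $u>0$, and let $V$ be the smallest cluster containing $i,j$. No coloring at a level below $u$ splits $V$. Follow the cells containing $V$ until one ends at a level at least $u$. If none does, the difference is zero. Otherwise, let that cell belong to generation $k$ and have levels $t<u\le t'$. From level $t'$ onward, $i$ and $j$ lie in different blocks, so each coloring separates them with probability $1/2$. The mean of the difference, given generations $0,\dots,k$, is therefore

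$$\theta\Big(\frac{t'-u}{t'-t}+\sum_{l=1}^{K-1-k}2^{-l}\Big).$$

This depends on $i,j$ only through $V$, which proves property 2.

For property 3, note that

$$(\eta'_{ij}-\eta_{ij})^2\le2\sum_{k\le l}\frac{\lambda^2}{|B_k||B_l|}\,\mathbb 1\{i,j\in B_l,\ \eta_{ij}\le t_{k+1}\}.$$

Fix $k\le l$ and condition on generations $0,\dots,k$. A pair can contribute only if it lies in a cell $B$ of generation $k$ and $\eta_{ij}$ is at most the ending level of $B$. Such a pair is still together in generation $l$ with probability $2^{k-l}$. Averaging over $J$ replaces $1/|B_l|$ by $1/|W|$. Summed over pairs, the $(k,l)$ term therefore has mean at most

$$\sum_B\frac{|B|^2}{2}\cdot\frac{\lambda^22^{k-l}}{|B||W|}=\frac{\lambda^2}{2}\,2^{k-l}.$$

Summing over $k\le l$ and doubling gives at most $2K\lambda^2$.

Finally, generation $k$ has at most $m2^k$ cells, and each contributes $\theta$ to the mean of $H$. Hence $\mathbb EH\le\theta m2^K$. We also have $H\le K\lambda$ and $\sum_jz_j=K\lambda$. Both $H^2$ and $\sum_jz_j^2$ are therefore at most $K\lambda H$, which proves property 4. ∎

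### C. Proof of Proposition 2

*Step 1: Rounding.* Dividing $g$ and $\gamma$ by $\sqrt E$, we may assume $E=1$. Round each entry of $\gamma$ down to a multiple of $1/n$, and call the result $\gamma^0$. Then $\gamma^0\in\mathcal U$ and $T_0:=T(\gamma^0)\subseteq T(\gamma)$. Moreover, $\langle g,\gamma^0-\gamma\rangle=0$ and $\|\gamma^0-\gamma\|^2\le1/2$. The hypothesis implies

$$\langle g,\delta\rangle\le2+\|\delta\|^2\qquad\text{whenever }\gamma^0+\delta\in\mathcal U.\tag{5}$$

Applying this to a unit vector gives

$$\langle g,\delta\rangle\le3\|\delta\|\qquad\text{if }\gamma^0+s\delta\in\mathcal U\text{ for all }s\ge0.\tag{6}$$

From now on, nodes and siblings refer to $T_0$. By (4) it suffices to bound $Q$.

*Step 2: Random signs.* For a collection $X$ of nodes, let $s(X)\ge0$ be the square root of the sum of $g_{ab}^2$ over sibling pairs in $X$. We claim that, if no node belongs to two of the collections $X_1,\dots,X_r$, then

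$$s(X_1)+\dots+s(X_r)\le20n.\tag{7}$$

First take one collection $X$ with $s=s(X)>0$. Give its nodes independent uniform signs $\epsilon_a$, and let $Z_X$ be the sum of $g_{ab}\epsilon_a\epsilon_b$ over its sibling pairs. Let $G$ be the symmetric matrix with these entries $g_{ab}$ and zeros elsewhere. Then

$$\mathbb EZ_X=0,\qquad\mathbb EZ_X^2=s^2,\qquad\mathbb EZ_X^3=\operatorname{tr}G^3\ge-(2s^2)^{3/2}\ge-3s^3.$$

With $M=\max Z_X$ we obtain

$$0\le\mathbb E\big[(M-Z_X)(Z_X+3s)^2\big]\le10Ms^2-3s^3,$$

so $M\ge s/4$.

Choose maximizing signs in each $X_k$ and multiply each collection by an independent uniform sign. Give all remaining nodes independent uniform signs. Taking expectations shows that some choice has

$$Z:=\sum_{ab}g_{ab}\epsilon_a\epsilon_b\ge\frac14\sum_ks(X_k).$$

Let $\delta$ equal $1/n$ on the rectangles with $\epsilon_a=\epsilon_b$, and zero elsewhere. Adding $\delta$ groups the children of each cluster by sign, at a value $1/n$ above that of the cluster. Each non-singleton child already has at least this value, so $\gamma^0+\delta\in\mathcal U$. Since $\langle g,\delta\rangle=Z/(2n)$ and $\|\delta\|^2\le1/2$, inequality (5) gives $Z\le5n$. This proves (7).

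In particular,

$$Q\le\sum_{ab}g_{ab}^2\le400n^2.\tag{8}$$

It remains to prove $Q=O(n^2/\ln n)$. By (8), we may assume that $n$ exceeds any given absolute constant.

*Step 3: Sums of absolute values.* Let $a$ be a child of $V$. Lemma 2 and (6) give

$$g_{ab}=g(a\cup b)\le3(|a|+|b|),\qquad-\sum_bg_{ab}=g(V\setminus a)\le3n.\tag{9}$$

Using $|t|=2\max(t,0)-t$, we obtain

$$\sum_b|g_{ab}|\le15n|a|.\tag{10}$$

We also claim that

$$\sum_{ab}|g_{ab}|\le46\,n^{15/8}.\tag{11}$$

As $\sum_{ab}g_{ab}=0$, it suffices to bound the sum of the positive terms by $23n^{15/8}$. Put $\sigma=n^{1/4}$. By (4), at most $n^2/\sigma$ sibling pairs have $|a|+|b|>\sigma$. By (8) and Cauchy–Schwarz, they contribute at most $20n^{15/8}$.

The sibling graph is a disjoint union of cliques of order at most $n$. The remaining positive pairs therefore split into at most $n$ matchings. Within one matching, the sets $a\cup b$ are distinct modules of size at most $\sigma$, and are pairwise nested or disjoint. The matrix $\delta=\sum\mathbf 1_{a\cup b}$ thus has at most $n\sigma$ nonzero entries, each at most $\sigma$. By (6), the matching contributes at most $3\sqrt{n\sigma^3}=3n^{7/8}$. This proves (11).

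*Step 4: Pairs that are thinly spread.* Call a node $a$ *small* if $|a|\le\ln n$, and put $D=n^{39/40}$. Let $\mathcal E$ be a set of sibling pairs of small nodes, each assigned to one of its two members. Suppose that the sum of $|g_{ab}|$ assigned to any one node is at most $D$. We claim that

$$\sum_{ab\in\mathcal E}g_{ab}^2=O\big(n^{2-1/160}\ln^2n\big).\tag{12}$$

Pairs with $|g_{ab}|\le1/n$ contribute at most $1$. The others fall into $O(\ln n)$ classes of the form $\tau<|g_{ab}|\le2\tau$, with $\tau\le D$. Consider a class with $e$ pairs. Splitting the nodes at random into a left and a right side, we find a bipartite graph containing at least $e/4$ of these pairs, each assigned to its left end. Left degrees are at most $D/\tau$. By (10), right degrees are at most $15n\ln n/\tau$.

Put $k=\lceil n^{1/80}\rceil$. Take a maximal family of vertex-disjoint stars, each with its center on the right and exactly $k$ leaves. By (7), there are at most $20n/(\tau\sqrt k)$ stars. Each meets at most $(15n\ln n+kD)/\tau$ edges.

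Delete the vertices of these stars. All right degrees are now below $k$. By (7), a maximal matching in the remaining graph has at most $20n/\tau$ edges, and each meets at most $k+D/\tau\le2kD/\tau$ edges. Consequently

$$e\tau^2=O\big(n^2\ln n/\sqrt k+nkD\big)=O\big(n^{2-1/160}\ln n\big).$$

Summing over the classes proves (12).

*Step 5: The gain from releasing one node.* Define

$$\Psi(y)=\langle g,y-\gamma^0\rangle-2\|y-\gamma^0\|^2.$$

By (5),

$$\Psi(y)\le2-\|y-\gamma^0\|^2\qquad(y\in\mathcal U).\tag{13}$$

Let $Y$ be a collection of small nodes. Whenever a cluster of $T_0$ has at least two children in $Y$, call their union a *bundle*, and call those children its *parts*. Two different bundles are disjoint, or else one lies inside a part of the other.

Let $\mathcal U_Y$ consist of the $y\in\mathcal U$ for which every nonempty union of parts of a single bundle is a module. This set is closed, contains $\gamma^0$, and can only grow when $Y$ shrinks. Put

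$$F(Y)=\max_{\mathcal U_Y}\Psi\in[0,2],\qquad d_Y(a)=\sum_{b\in Y,\ b\text{ a sibling of }a}|g_{ab}|,\qquad K=\Big\lfloor\frac{\log_2n}{20}\Big\rfloor.$$

We claim that, if $Y\ne\emptyset$ and $d_Y(a)>D$ for all $a\in Y$, then some $a\in Y$ satisfies

$$F(Y\setminus\{a\})-F(Y)\ge\frac{K\,d_Y(a)^2}{864\,n^2}.\tag{14}$$

By (11), such a collection has $|Y|\le m:=\lceil92n^{9/10}\rceil$. Let $y$ attain $F(Y)$, and put $r=\nabla\Psi(y)=g-4(y-\gamma^0)$. By (13), $\|r-g\|\le6$. Also

$$\Psi(y+\delta)-\Psi(y)=\langle r,\delta\rangle-2\|\delta\|^2.\tag{15}$$

For $A\in T(y)$, small perturbations along $\pm\mathbf 1_A$ preserve $T(y)$, and hence its modules. Therefore $r(A)=0$ for all $A\in T(y)$.

*(i) Choice of a cluster.* For a bundle $U$, let $V(U)$ be the smallest cluster of $T(y)$ containing it. By Lemma 2(a), $U$ is a union of at least two children of $V(U)$. Each part $a$ of $U$ is also a union of such children. Otherwise some child would meet both of the modules $a$ and $U\setminus a$. One of these modules meets a second child, so by Lemma 2(a) it would contain the first child, a contradiction.

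Choose $V$ minimal under inclusion among the sets $V(U)$. Among the bundles with $V(U)=V$, select those that are maximal under inclusion. List all their parts as $a_1,\dots,a_p$. These parts are disjoint, and $p\le m$. Put

$$R=a_1\cup\dots\cup a_p,\qquad W=V\setminus R.$$

Thus $W$ is a union of children of $V$, possibly empty.

By minimality, any bundle $U$ meeting $V$ has $V(U)\supseteq V$. If this inclusion is strict, then $V$ lies inside a part of $U$. Otherwise $U$ is selected or lies inside some $a_i$. This has two consequences:

- Every module required by $\mathcal U_Y$ contains $W$ or is disjoint from it.
- For each $i$, every module required by $\mathcal U_{Y\setminus\{a_i\}}$ contains $W\cup a_i$, is disjoint from it, or lies inside $a_i$.

The first shows that $y+s\mathbf 1_W\in\mathcal U_Y$ for $s\ge0$. Hence $r(W)\le0$.

*(ii) Choice of a node.* Since $g(a_i)=0$, we have $|r(a_i)|\le6\ln n$. For $i\ne j$, the set $a_i\cup a_j$ is a module of $y$. Apply (15) to the unit vector along $\mathbf 1_{a_i\cup a_j}$. As $\Psi\le2$ on $\mathcal U$ and $\Psi(y)\ge0$, this gives $r(a_i\cup a_j)\le8\ln n$. Hence $r(a_i,a_j)\le20\ln n$.

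If $a_i,a_j$ are siblings in $T_0$, then (9) and $\|r-g\|\le6$ give the stronger bound

$$r(a_i,a_j)\le-|g_{a_ia_j}|+18\ln n.$$

Every sibling of $a_i$ in $Y$ appears in our list. Since $m\ln n=o(D)$, it follows that

$$r(R)\le-\frac12\sum_id_Y(a_i)+O(p^2\ln n)\le-\frac13\sum_id_Y(a_i).$$

Now $r(V)=0$ yields

$$\sum_ir(a_i,W)=-r(R)-r(W)\ge\frac13\sum_id_Y(a_i)+|r(W)|.$$

In particular $W\neq\emptyset$, and some $a=a_i$ satisfies

$$w:=r(a,W)\ge\frac{d_Y(a)}3+\frac{|r(W)|}m.\tag{16}$$

*(iii) Moving the node.* Let $y_V$ be the value of $y$ between different children of $V$. Apply Lemma 1 on $W$, with $\eta_{ij}=y_{ij}-y_V$, the integers $K,m$ above, and $\theta=w/(24n^2)$. Define

$$\delta_{ij}=\begin{cases}\eta'_{ij}-\eta_{ij},&i,j\in W,\\ \eta'_{*j},&i\in a,\ j\in W,\\ H,&i,j\in a,\\ 0,&\{i,j\}\not\subseteq W\cup a.\end{cases}$$

On $W\cup a$, the matrix $y+\delta-y_V$ is obtained from $\eta'$ by replacing $*$ with a monotonic matrix on $a$ whose entries are at least $H$. It is therefore monotonic and nonnegative. Since $W\cup a$ is a union of children of $V$, we have $y+\delta\in\mathcal U$.

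Any nonempty set that contains $W\cup a$, is disjoint from it, or lies inside $a$ is a module of $\delta$. By the second consequence in (i), $y+\delta\in\mathcal U_{Y\setminus\{a\}}$.

By property 2 of Lemma 1, the part of $\mathbb E\delta$ inside $W$ equals $\beta\mathbf 1_W$, with $0\le\beta\le2\theta/m$, plus a linear combination of the $\mathbf 1_A$ with $A\in T(y)$. That combination is orthogonal to $r$. Properties 1 and 4, together with (16), now give

$$\mathbb E\langle r,\delta\rangle=K\theta w+\beta\,r(W)+r(a)\,\mathbb EH\ge(K-2)\theta w-6\theta m2^K\ln n.$$

We have $m2^K=O(n^{19/20})$ and $w>n^{39/40}/3$. For large $n$, the right side is therefore at least $K\theta w/2$. Properties 3 and 4 give

$$\mathbb E\|\delta\|^2\le2K\theta^2n^2+(|a|+|a|^2)K\theta^2nm2^K\le3K\theta^2n^2.$$

By (15), some outcome increases $\Psi$ by at least

$$\frac{K\theta w}2-6K\theta^2n^2=\frac{Kw^2}{96n^2}.$$

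Together with (16), this proves (14).

*Step 6: Summation.* Start with $Y$ equal to the collection of all small nodes, and remove nodes one at a time. If some $a\in Y$ has $d_Y(a)\le D$, remove it. Otherwise remove a node satisfying (14). Assign each sibling pair of small nodes to the member removed first.

The pairs assigned in removals of the first kind satisfy (12). A removal of the second kind accounts for at most $d_Y(a)^2$ in the sum $\sum_{ab}g_{ab}^2$. The value $F(Y)$ never decreases and stays in $[0,2]$. By (14), these removals therefore account for at most $1728n^2/K$ in total.

Finally, every sibling pair with a member that is not small has $|a||b|>\ln n$. By (8), such pairs contribute at most $400n^2/\ln n$ to $Q$. Altogether,

$$Q\le O\big(n^{2-1/160}\ln^2n\big)+\frac{1728n^2}{K}+\frac{400n^2}{\ln n}=O\Big(\frac{n^2}{\ln n}\Big).$$

∎

### D. Proof of Theorem 1

Let $\gamma$ attain $L(T)$, and put $g=\nabla\ell(\gamma)/\Lambda$. As in Section VI-A, $T(\gamma)\subseteq T$ and $g(A)=0$ for all $A\in T(\gamma)$. By the upper bound in (2), Proposition 2 applies with every $E>(L^*-L(T))/\Lambda$. The lower bound in (2) then gives

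$$\widehat L(T)-L(T)\le\frac{\Lambda^2\|P_Tg\|^2}{2\mu}\le\kappa n^2\min\Big\{200,\ \frac{C}{2\ln n}\Big\}\big(L^*-L(T)\big).$$

This is (3) with $c=2/C$. ∎

### E. Proof of Theorem 2

Let $S=\{1,\dots,n\}$ and $\nu=n-2$. For distinct $j,k\ge3$ put

$$v_{12}=-1,\qquad v_{1j}=v_{2j}=\frac1\nu,\qquad v_{jk}=-\frac2{\nu(\nu-1)}.$$

Take one independent Gaussian measurement per pair, with variance $\kappa$ for $\{1,2\}$ and variance $1$ otherwise. Let $x_{12}=-\kappa$, and let $x_{ij}=v_{ij}$ for all other pairs. Then (2) holds with $\mu=1/\kappa$ and $\Lambda=1$, and

$$\ell(y)-\ell(0)=\langle v,y\rangle-\frac{y_{12}^2}{2\kappa}-\frac12\sum_{\{i,j\}\ne\{1,2\}}y_{ij}^2.$$

Let $T$ consist of $S$, $\{1,2\}$ and the singletons. Since $v(S)=0$ and $v_{12}<0$, we have $L(T)=\ell(0)$. Evaluating $\ell$ at $-\kappa\mathbf 1_{\{1,2\}}$ gives

$$\widehat L(T)-L(T)\ge\kappa/2.\tag{17}$$

Next we bound $\langle v,y\rangle$ for $y\in\mathcal U$. Suppose $A$ has $s$ elements outside $\{1,2\}$. According as $A$ contains neither, exactly one, or both of $1$ and $2$, the number $\nu(\nu-1)v(A)$ equals

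$$-s(s-1),\qquad s(\nu-s),\qquad-(\nu-s)(\nu-s-1).$$

Only the middle value can be positive, and it is at most $(|A|-1)(n-|A|)$. Expanding $y$ over its clusters gives

$$\langle v,y\rangle\le\frac{I_1+I_2}{\nu(\nu-1)},\qquad I_i=\int_{\mathbb R}(k_i(t)-1)(n-k_i(t))\,dt,$$

where $k_i(t)$ is the size of the $t$-block of $y$ containing $i$.

The $k_i(t)(n-k_i(t))$ pairs leaving this block all have similarity at most $t$. The integral over $t<0$ is therefore at most the sum of the absolute entries of $y$, which is at most $n\|y\|$.

The integral over $t>0$ is at most $n\sum_kb_k$, where $b_1\ge b_2\ge\cdots$ are the positive entries of row $i$. The object corresponding to $b_k$ has similarity at least $b_k$ with $i$ and with each of the $k-1$ preceding objects. Thus $\sum_kkb_k^2\le\|y\|^2$, and Cauchy–Schwarz gives $\sum_kb_k\le\sqrt{1+\ln n}\,\|y\|$. Combining these bounds,

$$\langle v,y\rangle\le\alpha\|y\|,\qquad\alpha=\frac{4n\sqrt{1+\ln n}}{(n-2)(n-3)}.$$

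Now let $y$ attain $L^*$. We claim that some entry other than $y_{12}$ has absolute value at least $|y_{12}|$. If $y_{12}\le0$, this follows from $\min(y_{13},y_{23})\le y_{12}$. If $y_{12}$ were positive and larger than every $y_{1j}$ with $j\ge3$, then $\{1,2\}$ would be a cluster of $T(y)$. Lowering $y_{12}$ slightly would then increase $\ell$ within $\mathcal U$. This proves the claim.

The squares of the entries other than $y_{12}$ therefore sum to at least $\|y\|^2/2$. Hence

$$L^*-L(T)\le\alpha\|y\|-\tfrac14\|y\|^2\le\alpha^2.$$

Together with (17), this proves the theorem. ∎

## References

[1] R. M. Castro, M. J. Coates, and R. D. Nowak, "Likelihood based hierarchical clustering," *IEEE Trans. Signal Processing*, vol. 52, no. 8, 2004.

[2] C. Fahey, S. Hoşten, N. Krieger, and L. Timpe, "Least squares methods for equidistant tree reconstruction," arXiv:0808.3979, 2008.

[3] R. Davidson and S. Sullivant, "Distance-based phylogenetic methods around a polytomy," arXiv:1307.5908, 2013.

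[4] M. Křivánek and J. Morávek, "NP-hard problems in hierarchical-tree clustering," *Acta Informatica*, vol. 23, 1986.

[5] N. Ailon and M. Charikar, "Fitting tree metrics: Hierarchical clustering and phylogeny," *SIAM J. Computing*, vol. 40, no. 5, pp. 1275–1291, 2011.

[6] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup, "Fitting distances by tree metrics minimizing the total error within a constant factor," arXiv:2110.02807, 2021.

[7] N. Alon, G. Gutin, and M. Krivelevich, "Algorithms with large domination ratio," *J. Algorithms*, vol. 50, 2004.

[8] B. Bollobás and A. D. Scott, "Discrepancy in graphs and hypergraphs," in *More Sets, Graphs and Numbers*. Springer, 2006.

[9] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Annals of Probability*, vol. 23, 1995.

[10] J. Bertoin, *Random Fragmentation and Coagulation Processes*. Cambridge University Press, 2006.

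[11] C. Semple and M. Steel, *Phylogenetics*. Oxford University Press, 2003.
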